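\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\USW}{\ensuremath{\mathsf{USW}}}
\newcommand{\ESW}{\ensuremath{\mathsf{ESW}}}
\newcommand{\envy}{\mathsf{envy}}

\title{Minimizing Envy in Welfare-Maximizing House Allocation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In house allocation every agent receives at most one house, and maximizing welfare may force some agents to be envious. Hosseini, Kumar, and Roy showed that the choice of welfare notion decides whether this envy can be minimized efficiently. We give a short proof of their result that uses only classical bipartite matching and the NP-hardness of Clique and Independent Set. We consider the number of envious agents, the total envy, and the largest total envy of one agent. For non-negative rational valuations, each of these can be minimized in polynomial time among allocations of maximum utilitarian welfare. Among allocations of maximum egalitarian welfare, each is NP-hard to minimize, even when all values are $1$ or $2$. This includes two cases whose complexity they left open. The proof also shows that minimizing total envy among complete allocations is NP-hard for binary valuations when there are more houses than agents.
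\end{abstract}

\noindent\textbf{Keywords:} House Allocation, Envy, Utilitarian Welfare, Egalitarian Welfare, Matching

\section{Introduction}

The house allocation problem asks how to distribute indivisible houses among agents who can each use only one. Leaving every house vacant avoids all envy, so fairness is meaningful only together with an efficiency requirement. Hosseini, Kumar, and Roy~\cite{HKR} therefore ask for the least envy among allocations of maximum welfare. Their central result is a contrast between utilitarian welfare (\USW), for which they give polynomial-time algorithms, and egalitarian welfare (\ESW), for which they prove hardness. A small instance shows where the difference comes from.

\begin{example}[\textbf{Leaving a good house vacant}]
Two agents both value $h_1$ at $2$ and each of $h_2,h_3$ at $1$. Every max \USW{} allocation uses $h_1$, so an agent who holds $h_2$ has envy exactly $1$. On the other hand, every allocation that houses both agents has maximum \ESW. In such an allocation the holder of $h_2$ has envy $0$ or $1$, depending on whether $h_1$ is vacant.
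\end{example}

In general, an agent's own house determines her envy in a max \USW{} allocation. Under max \ESW{} one must also choose which good houses to leave vacant, and this choice can encode a hard graph problem.

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
 & \multicolumn{2}{c}{max \USW} & \multicolumn{2}{c}{max \ESW}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
 & here & in \cite{HKR} & here & in \cite{HKR}\\
\midrule
envy-free & P (Prop.~\ref{prop:ef}) & Prop.~1 & P (Prop.~\ref{prop:ef}) & Thm.~6\\
min \#envy & P (Thm.~\ref{thm:usw}) & Thm.~2 & NP-c (Thm.~\ref{thm:clique}) & Thm.~7\\
min total envy & P (Thm.~\ref{thm:usw}) & Thm.~4 & NP-c (Thm.~\ref{thm:clique}) & Thm.~8$^\dagger$\\
minimax total envy & P (Thm.~\ref{thm:usw}) & open & NP-c (Thm.~\ref{thm:is}) & Thm.~9\\
\bottomrule
\end{tabular}
\caption{Results for non-negative rational valuations. NP-c means that the decision version is NP-complete. The result marked $\dagger$ is a reduction from a problem whose complexity was left open.}
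\label{tab:summary}
\end{table}

\subsection{Our Contributions}

We prove the contrast in the following form, which contains Theorems 2, 4, 7, 8, and 9 of~\cite{HKR}. Table~\ref{tab:summary} gives the correspondence.

\begin{maintheorem}
Consider house allocation with non-negative rational values and any numbers of agents and houses. Let $F$ be the number of envious agents, the total envy, or the largest total envy of one agent.
\begin{enumerate}[(i)]
\item An allocation minimizing $F$ among max \USW{} allocations can be found in polynomial time.
\item Minimizing $F$ among max \ESW{} allocations is NP-hard, even when all values lie in $\{1,2\}$.
\end{enumerate}
\end{maintheorem}

\paragraph{Envy-free allocations.}
To cover the first row of the table as well, we include a short argument that treats both welfare notions together (Proposition~\ref{prop:ef}). The Main Theorem does not depend on it.

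\paragraph{Utilitarian welfare.}
For each of their two envy measures, the authors of~\cite{HKR} rescale the values, merge welfare and envy into one cost with a large multiplier, and separate the two again through three lemmas and a chain of estimates. We never merge them. A single lemma describes the max \USW{} allocations by the perfect matchings of one graph whose edge labels are the agents' envies. All three measures are then optimized directly in this graph (Theorem~\ref{thm:usw}), with no rescaling, multiplier, or estimates.

\paragraph{Egalitarian welfare.}
There are three separate hardness proofs in~\cite{HKR}. The first invokes a theorem of Kamiyama, Manurangsi, and Suksompong~\cite{KMS}, whose proof exchanges houses until the allocation has a normal form. The second gives hardness only relative to an open problem. The third needs another exchange argument. We reduce directly from Clique and Independent Set (Theorems~\ref{thm:clique} and~\ref{thm:is}), and replace both exchange arguments by the observation that $s$ houses can satisfy at most $s$ agents. The reduction from Clique handles two measures at once and also settles the open problem just mentioned (Corollary~\ref{cor:complete}).

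\subsection{Related Work}

Gan, Suksompong, and Voudouris~\cite{GSV} find envy-free allocations by repeatedly deleting houses that cannot be used, and note that the output is optimal among envy-free allocations. Section~\ref{sec:ef} is a variant of their method that uses one alternating path in place of minimal Hall violators. Alternating paths play a similar role in the work of Aigner-Horev and Segal-Halevi~\cite{AS}.

When agents and houses are equally numerous and all are matched, minimizing envy is known to be a matching problem; see \cite[Propositions 2.1--2.3]{MMS} and \cite[Proposition A.2]{HPSVV}, where the edge cost~\eqref{eq:label} below appears. The observation that this cost remains correct for max \USW{} allocations is from~\cite{HKR}, and we reprove it in two sentences. Describing optimal assignments by tight edges is classical complementary slackness~\cite{Kuhn,Schrijver}.

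Our hardness constructions also have precedents. The first is that of \cite[Theorem 3.5]{KMS}, applied to the edges of a graph. Madathil, Misra, and Sethia \cite[Theorem 4.6]{MMS} likewise reduce from Clique for the number of envious agents. The second is that of \cite[Theorem 5.3]{MMS} and \cite[Theorem 9]{HKR} with the vertex agents removed. Adding a constant to all values, in order to pass from completeness to \ESW, is an idea of~\cite{HKR}. Our additions are the analysis by counting and an assignment along a cycle that makes the first construction work for total envy. The complexity of minimum total envy among complete allocations is listed as open in~\cite{HKR,HRS,MMS}, and we know of no earlier resolution.

\section{Model}\label{sec:model}

An instance consists of a set $N$ of $n$ agents, a set $H$ of $m$ houses, and a rational value $v_i(h)\ge 0$ for each $i\in N$ and $h\in H$. It is \emph{binary} if all values lie in $\{0,1\}$. An \emph{allocation} $A$ is a matching between agents and houses, and it may contain pairs of value zero. We write $A(i)$ for the house of agent $i$. If she has none, then $A(i)=\emptyset$ and $v_i(\emptyset)=0$. A house is \emph{occupied} if it is matched. An allocation is \emph{complete} if it has $\min\{n,m\}$ pairs.

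\paragraph{Degrees of envy.}
The total envy of agent $i$ is
\[
\envy_i(A)=\sum_{j\in N}\max\{v_i(A(j))-v_i(A(i)),\,0\}.
\]
An allocation is \emph{envy-free} (EF) if this is zero for every agent. The objectives \emph{min \#envy}, \emph{min total envy}, and \emph{minimax total envy} minimize, respectively,
\[
|\{i\in N:\envy_i(A)>0\}|,\qquad \sum_{i\in N}\envy_i(A),\qquad \max_{i\in N}\envy_i(A).
\]
The decision versions ask whether the minimum is at most a given threshold.

\paragraph{Social welfare.}
A \emph{max \USW} allocation maximizes $\sum_i v_i(A(i))$. As in~\cite{HKR}, a \emph{max \ESW} allocation first maximizes the number $r$ of agents who receive positive value, and then the least value $\beta$ among these agents. If all agents can receive positive value together, this amounts to maximizing $\min_i v_i(A(i))$.

An allocation with parameters $r\ge1$ and $\beta$ is max \ESW{} exactly when the pairs of positive value contain no matching of size $r+1$ and the pairs of value above $\beta$ contain no matching of size $r$. For $r=0$ only the first condition applies. This test takes polynomial time, so the decision versions for max \ESW{} are in NP.

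\paragraph{Tools.}
We use the NP-completeness of deciding whether a simple graph has a clique, or an independent set, of a given size~\cite{GJ}. We also use polynomial-time maximum bipartite matching, and the Hungarian method in its usual primal-dual form.

\begin{fact}[\cite{Kuhn}; see also {\cite[Chapter 17]{Schrijver}}]\label{fact:hungarian}
Suppose a bipartite graph has a perfect matching and rational edge weights $w$ of any sign. In polynomial time one can compute a maximum-weight perfect matching $M^*$ and a number $y_a$ for each vertex $a$, such that $w(a,b)\le y_a+y_b$ on every edge and $\sum_a y_a=w(M^*)$.
\end{fact}

Negating the weights gives a minimum-cost perfect matching.

\section{Envy-free Allocations}\label{sec:ef}

One EF allocation turns out to be best for all agents at once, so the two welfare notions need no separate treatment.

\paragraph{Algorithm description.}
Keep a set $R$ of houses, initially $H$. A \emph{favorite} of agent $i$ is a house of $R$ whose value to her is positive and largest in $R$. Compute a maximum matching $M$ in the graph joining agents to their favorites. If every agent who has a favorite is matched, return $M$. Otherwise choose an unmatched agent $a$ who has a favorite, delete all her favorites from $R$, and repeat.

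\begin{proposition}\label{prop:ef}
Given any instance, the algorithm returns in polynomial time an EF allocation that gives each agent at least as much value as any EF allocation does. Hence, for either welfare notion, one can find in polynomial time a welfare-maximizing allocation that is EF, or report that none exists.
\end{proposition}

\begin{proof}
Every round but the last deletes a house, so there are at most $m+1$ rounds. Fix an EF allocation $B$. We show by induction that $B$ occupies only houses of $R$. If this holds at the start of a round, envy-freeness gives
\begin{equation}\tag{$*$}
\text{if $B$ occupies a favorite of $i$, then $B(i)$ is a favorite of $i$.}
\end{equation}
Suppose $B$ occupies a favorite of the chosen agent $a$. Starting at $a$, follow edges of $B$ and $M$ alternately for as long as possible. Since $M$ misses $a$, this traces a simple path. Each agent on it has a favorite occupied in $B$: for $a$ we assumed so, and for a later agent the preceding house is one. By $(*)$, the path continues from every agent to one of her favorites. It therefore ends at a house missed by $M$ and augments $M$, a contradiction. So no house of $B$ is deleted.

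The output uses only houses of $R$ and gives each agent her largest value in $R\cup\{\emptyset\}$. Thus it is EF, and no agent is worse off than in $B$. If $B$ is max \USW{} or max \ESW, then so is the output. It therefore suffices to test the output for optimality, using Fact~\ref{fact:hungarian} or the test in Section~\ref{sec:model}.
\end{proof}

\section{Utilitarian Welfare}\label{sec:usw}

This section proves part (i) of the Main Theorem. One labeled graph serves for all three measures.

\paragraph{Algorithm description.}
Add $m$ dummy agents and $n$ dummy houses, and give value zero to every pair involving a dummy. A perfect matching of the resulting complete bipartite graph \emph{represents} the allocation formed by its pairs without dummies. Every agent of $N$ has the same value in both. Every allocation is represented: match its unassigned agents and vacant houses to dummies, and the remaining dummies to each other.

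Apply Fact~\ref{fact:hungarian} with weights $v_i(h)$. Let $T$ be the spanning subgraph formed by the \emph{tight} edges, those with $v_i(h)=y_i+y_h$. Label each of them by
\begin{equation}\label{eq:label}
\ell(i,h)=\sum_{g\in H}\max\{v_i(g)-v_i(h),\,0\}.
\end{equation}
All labels at dummy agents are zero.

\begin{lemma}\label{lem:tight}
The max \USW{} allocations are exactly those represented by perfect matchings of $T$. If such a matching $M$ represents $A$, then $\envy_i(A)=\ell(i,M(i))$ for every $i\in N$.
\end{lemma}

\begin{proof}
Sum the inequality $v_i(h)\le y_i+y_h$ over any perfect matching of the complete graph. The left side is its welfare, and the right side is $\sum_a y_a$, the maximum welfare. They are equal exactly when all edges of the matching are tight.

In a max \USW{} allocation $A$, every house that $i$ values above $A(i)$ is occupied, since otherwise moving her there would raise the welfare. So the sums defining $\envy_i(A)$ and $\ell(i,M(i))$ have the same nonzero terms.
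\end{proof}

\begin{theorem}\label{thm:usw}
Given any instance, each of the objectives min \#envy, min total envy, and minimax total envy can be optimized over the max \USW{} allocations in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tight}, the three objectives ask for a perfect matching of $T$ with the fewest positive labels, the least sum of labels, and the least maximum label. For the first, find a minimum-cost perfect matching with cost $1$ on positively labeled edges and $0$ elsewhere. For the second, use the labels as costs. For the third, try the labels $t$ in increasing order until the edges with label at most $t$ contain a perfect matching.
\end{proof}

\begin{remark}
The estimates in~\cite{HKR} need distinct welfare values to differ by at least $1$. Making all positive values at least $1$, as is done there, does not ensure this, although clearing denominators does. The proof above needs no such gap.
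\end{remark}

\section{Egalitarian Welfare}\label{sec:esw}

This section proves part (ii) of the Main Theorem. Both reductions have the same form.

\paragraph{Construction.}
We specify $n$ agents, a set $X$ of houses, the houses of $X$ that each agent \emph{likes}, and an integer $q$ with $0<q<|X|<n$. We then add $n-q$ \emph{filler} houses that nobody likes, so that $m>n$. Each agent values the houses she likes at $2$ and all others at $1$.

\begin{lemma}\label{lem:fillers}
Every instance of this form has the following properties.
\begin{enumerate}[(i)]
\item The max \ESW{} allocations are exactly the complete allocations.
\item A complete allocation occupies at least $q$ houses of $X$. Any assignment of $q$ houses of $X$ to distinct agents can be completed with fillers.
\item In a complete allocation, an agent who likes her house has no envy. The total envy of any other agent is the number of occupied houses that she likes.
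\end{enumerate}
\end{lemma}

\begin{proof}
An allocation gives all agents positive value exactly when it is complete. Since $|X|<n$, every complete allocation uses a filler and so has least value $1$. This proves (i). Part (ii) holds because there are $n-q$ fillers, and (iii) because the two values differ by $1$.
\end{proof}

\subsection{Minimum \#Envy and Minimum Total Envy}

\begin{theorem}\label{thm:clique}
Given an instance with values in $\{1,2\}$ and an integer $k$, it is NP-complete to decide whether some max \ESW{} allocation has at most $k$ envious agents. The same holds for total envy at most $k$.
\end{theorem}

\begin{proof}
We reduce from Clique, with graph $G=(U,E)$ and target size $k$. Put $q=\binom{k}{2}$. We may assume $k\ge3$ and $|E|>q$, as the other cases are easy to decide. Let $X=E$. Create an agent for each vertex, who likes the edges at that vertex, and an agent for each edge, who likes only that edge. Then $q<|X|<n$. By Lemma~\ref{lem:fillers}(i), it suffices to show that the following are equivalent:
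\begin{enumerate}[(a)]
\item $G$ has a clique of size $k$;
\item some complete allocation has total envy at most $k$;
\item some complete allocation has at most $k$ envious agents.
\end{enumerate}

(a)$\Rightarrow$(b). Arrange the clique in a cycle and give each of its vertex agents the edge to the next vertex. Give every other edge of the clique to its own edge agent, and complete the allocation with fillers. The only envious agents are the $k$ edge agents of the cycle, and each has envy $1$.

(b)$\Rightarrow$(c). Every envious agent has envy at least $1$.

(c)$\Rightarrow$(a). Let $S\subseteq E$ be the set of occupied edges and $W$ the set of their endpoints. Exactly $|S|+|W|$ agents like an occupied house, and at most $|S|$ of them hold a house they like. The rest are envious, so $|W|\le k$. But $W$ spans at least $|S|\ge\binom{k}{2}$ edges, so it is a clique of size $k$.
\end{proof}

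Subtracting $1$ from every value changes no envy in a complete allocation of these instances. This gives the following consequence.

\begin{corollary}\label{cor:complete}
Minimizing total envy among complete allocations is NP-hard when $m>n$, even for binary instances in which each house has positive value for at most three agents.
\end{corollary}

Theorem~8 of~\cite{HKR} says that min total envy is at least as hard over max \ESW{} allocations as over complete allocations. This follows from Theorem~\ref{thm:clique}: the problem over complete allocations, with arbitrary rational values, is an NP optimization problem and so reduces to every NP-hard problem.

\subsection{Minimax Total Envy}

\begin{theorem}\label{thm:is}
Given an instance with values in $\{1,2\}$, it is NP-complete to decide whether some max \ESW{} allocation leaves every agent with total envy at most $1$.
\end{theorem}

\begin{proof}
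We reduce from Independent Set, with graph $G=(U,E)$ and target size $k$. We may assume that $G$ has no isolated vertices and that $0<k<|U|$. Let $X=U$ and $q=k$. For each edge create three agents who like exactly its two endpoints. Then $|X|\le 2|E|<n$, so Lemma~\ref{lem:fillers} applies.

Consider a complete allocation. If both endpoints of an edge are occupied, one of its three agents holds neither and has total envy $2$. If no edge has both endpoints occupied, every agent has total envy at most $1$. So the bound holds exactly when the occupied vertices are independent. By Lemma~\ref{lem:fillers}(ii), such a complete allocation exists exactly when $G$ has an independent set of size $k$.
\end{proof}

Theorems~\ref{thm:usw}, \ref{thm:clique}, and~\ref{thm:is} together prove the Main Theorem.

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, the values $\{1,2\}$ in Theorems~\ref{thm:clique} and~\ref{thm:is} cannot be replaced by $\{0,1\}$. In a binary instance, \USW{} is the number of agents with positive value. The max \ESW{} and max \USW{} allocations then coincide, and Theorem~\ref{thm:usw} applies. The mention of binary valuations in the abstract of~\cite{HKR} should therefore be read as referring to two distinct values. The hardness theorems there are stated for weighted instances.
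\end{remark}

\section{Concluding Remarks}

The contrast between the two welfare notions comes from vacant houses. Maximum utilitarian welfare leaves no house vacant that an agent would prefer to her own, so envy becomes a label on the edges of a matching. Maximum egalitarian welfare can leave the choice of vacant houses free, and that choice can encode a clique or an independent set. Our results concern exact optimization with cardinal values. They leave open how well total envy can be approximated among complete allocations, and whether Corollary~\ref{cor:complete} has an analogue for strict rankings.

\end{document}
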